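# Proper Sample Compression of Size O(d log L) for Classes of VC Dimension d and Littlestone Dimension L

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies proper sample compression, where a few training points and a few bits must determine a hypothesis that fits the whole sample and belongs to the concept class. Every class of VC dimension $d$ has a proper scheme of size $2^{O(d)}$, and exponential size is sometimes necessary. A class of Littlestone dimension $L$ has an improper scheme that keeps only $L$ examples, but to our knowledge the best general bound for proper schemes was exponential for these classes as well.

We show that every class of VC dimension $d\ge1$ and finite Littlestone dimension $L$ has a proper scheme that keeps $O(d\log(2L/d))$ unlabeled points and $O(d\log 2L)$ bits. The class and its domain may have any cardinality. In terms of $L$ alone, the scheme keeps $O(L)$ points and has total size $O(L\log 2L)$, which is optimal up to the logarithmic factor. It follows that a class needing exponential size for proper compression must have at least doubly exponential Littlestone dimension.

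## 1 Introduction

Many learning algorithms produce a model that is determined by a small part of the training data. A support vector machine, for example, can be rebuilt from its support vectors. Littlestone and Warmuth (1986) formalized this as a *sample compression scheme* and showed that it guarantees generalization. Such a scheme has two parties. The *compressor* sees a sample labeled by a hypothesis from a concept class $H$, and sends a few of its points together with a few bits. From this message, the *reconstructor* must produce a hypothesis that labels the entire sample correctly.

A scheme is *proper* if the reconstructed hypothesis always belongs to $H$. This matters whenever $H$ represents the models that can actually be used. It is also a demanding requirement. General schemes usually rely on votes or on online predictions, and both tend to leave the class. Properness is not even inherited by subclasses, since the reconstructor's answer may be among the hypotheses that were removed.

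The worst-case cost of properness in terms of the VC dimension $d$ was determined recently. Proper schemes of size $2^{O(d)}$ always exist (Chernikov, 2026), and size $2^{\Omega(d)}$ is sometimes needed (arXiv:2612.44200). Improper schemes of polynomial size always exist (Cai et al., 2026).

The other basic parameter of a concept class is its Littlestone dimension $L$, which is its optimal mistake bound in online learning. Improper schemes that keep $L$ examples are known (Floyd and Warmuth, 1995; Chase et al., 2024). These results leave open whether proper schemes can have size polynomial in $L$, or whether the exponential cost persists.

We answer this question with a bound that is linear in $d$ and only logarithmic in $L$. Our results are the following.

- **Proper compression algorithm:** Every class with $d\ge1$ and $L<\infty$ has a proper scheme with $O(d\log(2L/d))$ unlabeled points and $O(d\log 2L)$ bits (Theorem 23). Every scheme has size $\Omega(d)$, so this is optimal up to a factor $O(\log 2L)$ for each such class.

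- **Linear length in the Littlestone dimension:** If the message may be a sequence of examples with repetitions, then $O(L)$ examples suffice for proper compression with no extra bits (Corollary 24).

- **Arbitrary infinite classes:** No finiteness, countability or closure assumption is needed. The output is a member of $H$ itself.

- **A necessary condition for exponential cost:** A class whose proper schemes all have size $2^{\Omega(d)}$ has Littlestone dimension at least $2^{2^{\Omega(d)}}$, possibly infinite.

## 2 Related Work

Floyd and Warmuth (1995) asked whether every class has a compression scheme of size $O(d)$. Moran et al. (2015) obtained size $O(d2^d\log\log|H|)$ for finite classes, and Moran and Yehudayoff (2016) obtained $2^{O(d)}$ for all classes. Cai et al. (2026) reduced this to $O(d^2\log^2 d)$, and a bound of $O(d^2)$ is reported in arXiv:2612.44200. These results do not require properness.

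Floyd and Warmuth (1995) also showed that recording the mistakes of an online learner gives a compression scheme. Johnson and Laskowski (2010) studied compression of Littlestone classes through model theory. Chase et al. (2024) answered their question by compressing to $L$ points with $L+1$ reconstruction functions. The reconstructed function there is an online predictor and need not lie in $H$. Even without regard to properness, our size is asymptotically smaller than both $L$ and $d^2$ when $L/(d\log d)\to\infty$ and $\log L=o(d)$.

The closest works on proper schemes are the upper bound of Chernikov (2026), which answers a question of Ben-David et al. (2017), and the matching lower bound in arXiv:2612.44200. Our bound improves on the former whenever $\log L\le 2^{o(d)}$. Small proper schemes were known for structured families, such as extremal classes (Moran and Warmuth, 2016) and balls in graphs of bounded treewidth or cliquewidth (Bourneuf et al., 2026). Kane et al. (2019) and Bousquet et al. (2020) related proper learning to Helly-type parameters. Those parameters can be unbounded already when $L=1$.

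Our proof borrows several tools.

- Low-degree polynomial representations of VC classes go back to Frankl and Pach (1983) and Smolensky (1997).
- Certificates come from query learning (Hellerstein et al., 1996). Chase and Freitag (2020) split a version space along a certificate in order to lower its Littlestone dimension. Our rank function is related to the notion of irreducibility of Ghazi et al. (2021).
- Applying the minimax theorem and then sampling in the dual class is the method of Moran and Yehudayoff (2016).
- Algorithm 1 is the reweighting construction of spanning trees with low crossing number (Chazelle and Welzl, 1989).
- Naming a position by the first place where two objects differ is an idea of Cole and Vishkin (1986).
- The passage to infinite classes uses compactness as in Ben-David and Litman (1998), and a double limit argument in the style of Grothendieck (1952).

## 3 Compression Model

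A concept class is a nonempty set $H\subseteq\{0,1\}^X$. It can be pictured as a matrix with a row for each hypothesis and a column for each point of $X$.

A *sample* $S$ is a function from a finite set $\operatorname{dom}S\subseteq X$ to $\{0,1\}$, and $|S|=|\operatorname{dom}S|$. For a class $C$, we write $C[S]$ for the set of members of $C$ that extend $S$. The sample is *realizable* by $C$ if $C[S]\ne\emptyset$.

A *scheme with $k$ points and $b$ bits* is a map $\rho$ that assigns a function in $\{0,1\}^X$ to each message $(Y,w)$, where $Y\subseteq X$, $|Y|\le k$ and $w\in\{0,1\}^b$. For every sample $S$ realizable by $H$, there must be a message with $Y\subseteq\operatorname{dom}S$ such that $\rho(Y,w)$ extends $S$. The scheme is *proper* if all values of $\rho$ lie in $H$. Its *size* is $k+b$.

The set $Y$ is unordered and carries no labels, so these schemes are also labeled schemes in the usual sense. Both parties know $H$, and every auxiliary choice that does not depend on $S$ is fixed in advance. Running time is not restricted. We write $\log$ for the logarithm to base 2.

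## 4 Algorithmic Results

Section 4.1 collects definitions and standard facts. Section 4.2 treats classes with small certificates, where $d$ sample points determine a bounded list containing a consistent hypothesis. Section 4.3 removes the certificate assumption, at the price of lists whose length depends on the sample. Section 4.4 shortens these lists. Section 4.5 stores the position in the shortened list in the choice of further sample points, which completes the scheme for finite classes. Section 4.6 handles infinite classes.

### 4.1 Preliminaries

**Definition 1.** A set $A\subseteq X$ is *shattered* by a class $C$ if every function $A\to\{0,1\}$ is realizable by $C$. The VC dimension $\operatorname{VC}(C)$ is the largest size of a shattered set.

Consider a complete binary tree whose internal nodes are labeled by points, with the two edges below each node labeled 0 and 1. It is *shattered* if, for each root-to-leaf path, some member of $C$ takes the indicated labels along that path. The Littlestone dimension $\operatorname{Ldim}(C)$ is the largest depth of a shattered tree, and $\operatorname{Ldim}(\emptyset)=-1$. For nonempty $C$ we have $\operatorname{VC}(C)\le\operatorname{Ldim}(C)$.

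**Definition 2.** For a nonempty class $V$ of finite Littlestone dimension, let $s_V(x)$ be the label $y$ that maximizes $\operatorname{Ldim}(V[x\mapsto y])$, with ties going to 0. This is the prediction of the standard optimal algorithm (Littlestone, 1988).

The two labels cannot both preserve the dimension, since two shattered trees could then be joined below $x$. Hence
$$\operatorname{Ldim}\big(V[x\mapsto 1-s_V(x)]\big)\le\operatorname{Ldim}(V)-1. \tag{1}$$
If $V=C[P]$ is nonempty, then $s_V$ extends $P$, because the opposite label at a point of $P$ gives the empty class.

**Definition 3.** For $B\subseteq H$, the *column* of $x$ on $B$ is the vector $(h(x))_{h\in B}$. The *dual class* of $H$ consists of the functions $h\mapsto h(x)$ for $x\in X$.

Until Section 4.6, the domain $X$ is finite and nonempty, and $1\le d\le L$ are integers with $\operatorname{VC}(H)\le d$ and $\operatorname{Ldim}(H)\le L$. We use the minimax theorem for finite games and three published facts.

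**(F1)** The dual class has VC dimension less than $2^{d+1}$ (Assouad, 1983). By the lemma of Sauer (1972), there are at most $(|B|+1)^{2^{d+1}}$ distinct columns on any $B\subseteq H$.

**(F2)** There is an absolute constant $c_0\ge1$ with the following property (Talagrand, 1994; Li et al., 2001). Take a class of VC dimension at most $v$ on a finite set, where $v\ge1$, a distribution on that set, and $0<\epsilon<1$. Then there is a nonempty multiset of at most $c_0v/\epsilon^2$ points on which the average of every member of the class is within $\epsilon$ of its expectation.

**(F3)** Fix a distribution on $X$ and $0<\epsilon\le1$. A subset of $H$ whose members pairwise disagree with probability greater than $\epsilon$ has size at most $e(d+1)(2e/\epsilon)^d$ (Haussler, 1995). This is less than $(30/\epsilon)^d$. Hence, among any $u\ge2$ members of $H$, two disagree with probability at most $30u^{-1/d}$.

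For $K\subseteq X$, let $m_K$ be the monomial $m_K(f)=\prod_{x\in K}f(x)$. The next lemma is standard, and we include its proof.

**Lemma 4.** *Let $\operatorname{VC}(C)\le d$ and $A\subseteq X$. Every real function of $f\in C$ that depends only on $f|_A$ is a linear combination of the monomials $m_K$ with $K\subseteq A$ and $|K|\le d$.*

*Proof.* Such a function is a multilinear polynomial in the values $f(x)$, $x\in A$. If $|K|>d$, some pattern $\sigma$ on $K$ is not realizable. Therefore $\prod_{x\in K}(f(x)-1+\sigma(x))=0$ for every $f\in C$. This expresses $m_K$ through monomials on proper subsets of $K$. Repeating the substitution removes all monomials of degree above $d$. ∎

### 4.2 Lists for Classes with Small Certificates

In this section we construct a triangular family of functions on the class in which every low-degree monomial has few terms. A consistent hypothesis can then be read off as a leading term.

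**Definition 5.** A class $C\subseteq\{0,1\}^X$ has *certificates of size $M$* if every function $f\in\{0,1\}^X\setminus C$ has a restriction to at most $M$ points that is not realizable by $C$.

Throughout this section, $C$ is a nonempty class with $\operatorname{VC}(C)\le d$, $\operatorname{Ldim}(C)\le L$, and certificates of size $M\ge L+d$. For $V\subseteq C$, the indicator $\mathbf 1_V$ is regarded as a real function on $C$.

**Definition 6.** A sample $P$ is *admissible* if $C[P]\neq\emptyset$ and
$$|P|+\operatorname{Ldim}(C[P])\le L+d.$$
The empty sample is admissible. The *rank* $\operatorname{rk}(f)$ of $f\in C$ is the minimum of $\operatorname{Ldim}(C[P])$ over all admissible $P$ that $f$ extends. Fix a minimizer $P_f$, and let $b_f=\mathbf 1_{C[P_f]}$.

Lemma 7 shows that the functions $b_f$ are triangular with respect to rank. Lemma 8 rewrites certain functions using version spaces of smaller dimension. Lemma 9 applies it recursively, and Theorem 10 derives the lists.

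**Lemma 7.** *Let $f\in C$ and $V=C[P_f]$. Then $s_V=f$, and every $g\in V\setminus\{f\}$ has $\operatorname{rk}(g)<\operatorname{rk}(f)$.*

*Proof.* Suppose that $g\in V$ and $g(x)\ne s_V(x)$ for some $x$. Adding $x\mapsto g(x)$ to $P_f$ increases its size by one and, by (1), decreases the Littlestone dimension by at least one. The new sample is therefore admissible, and $g$ extends it. Thus $\operatorname{rk}(g)<\operatorname{rk}(f)$. This is impossible for $g=f$, so $f=s_V$. The inequality then applies to every other member of $V$. ∎

**Lemma 8.** *Let $V=C[P]$ be nonempty with Littlestone dimension $\ell$. Let $A\subseteq X$, and let $\varphi:\{0,1\}^A\to\mathbb R$ satisfy $\varphi(s_V|_A)=0$. Then the function $g\mapsto\mathbf 1_V(g)\varphi(g|_A)$ is a linear combination of functions $\mathbf 1_{C[P\cup J]}$ such that:*

1. *each $J$ is a nonempty sample realizable by $V$;*
2. *$\operatorname{Ldim}(C[P\cup J])\le\ell-|J|$;*
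3. *for each $j$, at most $|A|^j$ of the samples $J$ have size $j$.*

*Proof.* Write $A=\{a_1,\dots,a_n\}$, and let $V|_A$ be the set of restrictions of members of $V$ to $A$. For $\sigma\in V|_A$, run the following procedure. Start with $J=\emptyset$. For $i=1,\dots,n$, predict $s_{V[J]}(a_i)$, and add $a_i\mapsto\sigma(a_i)$ to $J$ if the prediction differs from $\sigma(a_i)$. The class $V[J]$ stays nonempty.

Let $J_\sigma$ be the final sample, and let $e(\sigma)\in\{0,1\}^n$ mark the steps at which a mistake occurred. By (1),
$$\operatorname{Ldim}(V[J_\sigma])\le\ell-|J_\sigma|.$$
The vector $e(\sigma)$ determines $\sigma$, because we can replay the procedure and flip the marked predictions. Hence at most $\binom nj\le n^j$ patterns have $|J_\sigma|=j$.

For $\sigma,\tau\in V|_A$, let $\chi_\sigma(\tau)$ be 1 if $\tau$ extends $J_\sigma$, and 0 otherwise. Clearly $\chi_\sigma(\sigma)=1$. Suppose that $\chi_\sigma(\tau)=1$ with $\tau\ne\sigma$, and let $a_i$ be the first point where they differ. The two runs coincide before step $i$ and make the same prediction at that step. Since $\tau$ extends $J_\sigma$, the point $a_i$ is not in $\operatorname{dom}J_\sigma$. The prediction is therefore right for $\sigma$ and wrong for $\tau$. It follows that $e(\tau)$ is lexicographically larger than $e(\sigma)$.

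The matrix $(\chi_\sigma(\tau))$ is thus triangular with ones on its diagonal, and we can write $\varphi=\sum_\sigma\alpha_\sigma\chi_\sigma$ on $V|_A$. Consequently,
$$\mathbf 1_V(g)\varphi(g|_A)=\sum_\sigma\alpha_\sigma\mathbf 1_{C[P\cup J_\sigma]}(g)\qquad\text{for all }g\in C.$$

Finally, suppose that $J_\sigma=\emptyset$. Then $\sigma=s_V|_A$ and $e(\sigma)$ is the zero vector, so $\chi_{\sigma'}(\sigma)=0$ for all $\sigma'\ne\sigma$. Hence $\alpha_\sigma=\varphi(\sigma)=0$, and this term can be dropped. ∎

**Lemma 9.** *If $P$ is admissible and $\operatorname{Ldim}(C[P])=\ell$, then $\mathbf 1_{C[P]}$ is a linear combination of at most $(4M)^\ell$ of the functions $b_f$.*

*Proof.* We use strong induction on $\ell$. Let $V=C[P]$ and $f=s_V$.

Suppose first that $f\notin C$. Choose $A$ with $|A|\le M$ such that $f|_A$ is not realizable by $C$. For every $g\in C$,
$$\mathbf 1_V(g)=\mathbf 1_V(g)\cdot\mathbf 1\{g|_A\ne f|_A\}.$$
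The right side has the form required by Lemma 8.

Suppose next that $f\in C$. Since $f$ extends $P$, we have $\operatorname{rk}(f)\le\ell$. Let $V'=C[P_f]$, which has dimension $\operatorname{rk}(f)$. For every $g\in C$,
$$\mathbf 1_V(g)=b_f(g)+\mathbf 1_V(g)\,\mathbf 1\{g\text{ does not extend }P_f\}-\mathbf 1_{V'}(g)\,\mathbf 1\{g\text{ does not extend }P\}.$$
By Lemma 7, $s_{V'}=s_V=f$, and $f$ extends both $P$ and $P_f$. So Lemma 8 applies to the last two terms, with $A=\operatorname{dom}P_f$ and $A=\operatorname{dom}P$ respectively. Both sets have size at most $L+d\le M$.

In either case, $\mathbf 1_V$ is a combination of at most one function $b_f$ and at most two expansions from Lemma 8. Every sample in these expansions is admissible, since it comes from an admissible sample by adding $j\ge1$ points and losing at least $j$ in dimension. Its dimension lies between 0 and $\ell-j$. By induction, the total number of terms is at most
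$$1+2\sum_{j=1}^{\ell}M^j(4M)^{\ell-j}.$$
This equals 1 when $\ell=0$. For $\ell\ge1$ it is at most $1+\frac23(4M)^\ell\le(4M)^\ell$. ∎

**Theorem 10.** *There are lists $T(K)\subseteq C$ of size at most $(4M)^L$, one for each $K\subseteq X$ with $|K|\le d$, with the following property. For every sample $S$ realizable by $C$, there is $K\subseteq\operatorname{dom}S$ with $|K|\le d$ such that some member of $T(K)$ extends $S$.*

*Proof.* The monomial $m_K$ is the indicator of $C[P]$, where $P$ labels all of $K$ by 1. If $|K|\le d$, then either this indicator is zero or $P$ is admissible. By Lemma 9, we can fix an expansion of $m_K$ in at most $(4M)^L$ of the functions $b_f$. Let $T(K)$ be the set of those $f$ that occur in it.

Let $S$ be realizable. Apply Lemma 4 to $\mathbf 1_{C[S]}$ and substitute the fixed expansions. This gives
$$\mathbf 1_{C[S]}=\sum_{f\in C}\beta_fb_f,$$
where every $f$ with $\beta_f\ne0$ belongs to $T(K)$ for some $K\subseteq\operatorname{dom}S$ with $|K|\le d$.

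The left side is not the zero function, so we can choose $f$ of maximum rank subject to $\beta_f\neq0$. If $g\ne f$ and $b_g(f)\ne0$, then Lemma 7 gives $\operatorname{rk}(g)>\operatorname{rk}(f)$, and so $\beta_g=0$. Evaluating at $f$ gives $\mathbf 1_{C[S]}(f)=\beta_f\ne0$. Thus $f$ extends $S$. ∎

### 4.3 Lists for Arbitrary Finite Classes

The class $H$ need not have small certificates. In this section we enlarge it so that it does, apply Theorem 10, and then replace each listed function by a small set of members of $H$.

**Definition 11.** Let $H_M$ be the class of all $f\in\{0,1\}^X$ such that every restriction of $f$ to at most $M$ points is realizable by $H$.

Lemma 12 shows that this enlargement preserves both dimension bounds, and Lemma 13 provides the replacements. Theorem 15 shows that the resulting lists can fail only on samples with many distinct columns.

**Lemma 12.** *If $M\ge L+1$, then $H\subseteq H_M$, $\operatorname{VC}(H_M)\le d$, $\operatorname{Ldim}(H_M)\le L$, and $H_M$ has certificates of size $M$.*

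*Proof.* The inclusion is immediate. A set of $d+1\le M$ points shattered by $H_M$ would be shattered by $H$. The same holds for a tree of depth $L+1$, because each path involves at most $M$ points. If $f\notin H_M$, then some restriction of $f$ to at most $M$ points is not realizable by $H$. By definition, no member of $H_M$ extends that restriction. ∎

**Lemma 13.** *Let $r\ge2$ be an integer, let $M\ge16c_0dr^2$, and let $f\in H_M$. There is a set $G_r(f)\subseteq H$ of size at most $32c_02^dr^2$ such that, on any set of at most $r$ points, some member of $G_r(f)$ agrees with $f$.*

*Proof.* Let $\epsilon=1/(4r)$. The disagreement indicators $x\mapsto\mathbf 1\{h(x)\ne f(x)\}$, for $h\in H$, form a class of VC dimension at most $d$. Given any distribution on $X$, apply (F2) to this class. The resulting multiset has at most $M$ points, so some $h\in H$ agrees with $f$ on all of them. This $h$ disagrees with $f$ with probability at most $\epsilon$.

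By the minimax theorem, there is a distribution $\mu$ on $H$ such that
$$\mu\{h:h(x)\ne f(x)\}\le\epsilon\qquad\text{for every }x\in X.$$
Now apply (F2) to the dual class and $\mu$, using (F1). We obtain a multiset of at most $16c_02^{d+1}r^2$ hypotheses, of which a fraction at most $1/(2r)$ disagree with $f$ at any given point. Any $r$ points therefore exclude at most half of the multiset. Let $G_r(f)$ be its underlying set. ∎

**Definition 14.** Define the *scales*
$$r_0=\max\{144,\lceil32c_0\rceil\}\cdot L^2,\qquad r_{j+1}=r_j^2.$$
Let $T_j(K)$ be the lists of Theorem 10 for the class $H_M$ with $M=r_j^3$. This value satisfies $M\ge L+d$ and $M\ge16c_0dr_j^2$. For $|K|\le d$, let
$$B_j(K)=\bigcup_{i=0}^{j}\ \bigcup_{f\in T_i(K)}G_{r_i}(f)\ \subseteq\ H.$$

The lists $B_j(K)$ are nested in $j$. The contribution of a single scale $r$ has size at most
$$(4r^3)^L\cdot32c_0\cdot2^d\cdot r^2\le r^{4L}\cdot r\cdot r^L\cdot r^2\le r^{8L}.$$
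Since $j+1<r_j$, it follows that
$$|B_j(K)|<r_j^{9L}. \tag{2}$$

**Theorem 15.** *For every sample $S$ realizable by $H$ and every $j\ge0$, there is $K\subseteq\operatorname{dom}S$ with $|K|\le d$ for which at least one of the following holds:*

1. *some member of $B_j(K)$ extends $S$;*
2. *the points of $\operatorname{dom}S$ have more than $r_j$ distinct columns on $B_j(K)$.*

*Proof.* By Lemma 12 and Theorem 10, there are such a set $K$ and a function $f\in T_j(K)$ that extends $S$. Let $G=G_{r_j}(f)$, which is contained in $B_j(K)$.

Suppose that the second alternative fails. Choose one representative in $\operatorname{dom}S$ for each column that occurs there. By Lemma 13, some $g\in G$ agrees with $f$ on all the representatives.

Let $x\in\operatorname{dom}S$ have representative $x'$. Every member of $G$ takes the same value at $x$ and $x'$. Some member of $G$ agrees with $f$ at both points, so $f(x)=f(x')$. Therefore
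$$g(x)=g(x')=f(x')=f(x)=S(x),$$
and the first alternative holds. ∎

### 4.4 List Shortening Algorithm

In this section we use further sample points to shorten a list while keeping a consistent hypothesis in it. Let
$$\theta=1-\frac1{2d}.$$

> **Algorithm 1: Assigning parents in a nonempty list $V\subseteq H$**
>
> 1. Choose one point for each distinct column on $V$, and give it weight 1. Set $R=V$.
> 2. While $|R|\ge2$:
>    - Choose distinct $h,h'\in R$ that disagree on the smallest total weight.
>    - Set $\pi(h)=h'$ and remove $h$ from $R$.
>    - Double the weight of each chosen point on which $h$ and $h'$ disagree.
> 3. Let $h_0$ be the hypothesis left in $R$.

Lemma 16 shows that one sample point reduces the length of a list from $n$ to $O(n^\theta)$. Theorem 17 iterates this step in a way that does not require sending the order of the points.

**Lemma 16.** *For every $V\subseteq H$ there are sublists $V^x\subseteq V$, one for each $x\in X$, with $|V^x|\le100|V|^\theta$ and the following property. If $S$ is a nonempty sample and $V[S]\ne\emptyset$, then $V^x[S]\ne\emptyset$ for some $x\in\operatorname{dom}S$.*

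*Proof.* Let $n=|V|$. If $n\le100^{2d}$, then $n\le100n^\theta$ and we take $V^x=V$. Otherwise, run Algorithm 1 and let
$$V^x=\{h_0\}\cup\{h\in V\setminus\{h_0\}:h(x)\ne\pi(h)(x)\}.$$

If $h_0$ extends $S$, any $x\in\operatorname{dom}S$ works. If not, let $h$ be the member of $V[S]$ that is removed last. Its parent is still in $R$ after the removal, so the parent does not extend $S$. Thus $h$ and $\pi(h)$ differ at some $x\in\operatorname{dom}S$, and $h\in V^x$.

It remains to bound the size. By (F1), the initial total weight is at most $(n+1)^{2^{d+1}}$. By (F3), the step with $|R|=u$ multiplies the total weight by at most $1+30u^{-1/d}$. The point representing the column of $x$ ends with weight $2^{|V^x|-1}$. Hence
$$|V^x|\le1+2^{d+1}\log(n+1)+\frac{30}{\ln2}\sum_{u=2}^nu^{-1/d}.$$
The sum is at most $\int_0^nu^{-1/(2d)}\,du\le2n^\theta$. Since $n>10^{4d}$, we have $2^{d+1}\le0.4\,n^{1/4}$ and $\log(n+1)\le2n^{1/4}$. The middle term is therefore at most $\sqrt n\le n^\theta$. Altogether,
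$$|V^x|\le1+n^\theta+87n^\theta\le100n^\theta.\qquad∎$$

**Theorem 17.** *Let $k\ge1$, and let $V\subseteq H$ have size at most $n$, where $n\ge1$. There are lists $\Lambda_V(U)\subseteq V$, one for each $U\subseteq X$ with $|U|\le k$, such that*
$$|\Lambda_V(U)|\le(200k)^{2d}\,n^{\theta^k}.$$
*For every nonempty sample $S$ with $V[S]\ne\emptyset$, there is $U\subseteq\operatorname{dom}S$ with $|U|\le k$ such that some member of $\Lambda_V(U)$ extends $S$.*

*Proof.* For $|U|\le k$, let $\Lambda_0(U)=V$ and define
$$\Lambda_i(U)=\bigcup_{x\in U}\Big(\Lambda_{i-1}(U)^x\ \cup\ \Lambda_{i-1}(U\setminus\{x\})^x\Big),$$
where the superscript denotes the operation of Lemma 16. Set $\Lambda_V=\Lambda_k$.

We claim that $|\Lambda_i(U)|\le(200k)^{2d}n^{\theta^i}$. This is clear for $i=0$. The union has at most $2k$ terms and $2d\theta=2d-1$, so induction gives
$$|\Lambda_i(U)|\le200k\,\big((200k)^{2d}n^{\theta^{i-1}}\big)^\theta=(200k)^{2d}n^{\theta^i}.$$

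Now fix $S$ and let $U_0=\emptyset$. Suppose that $U_{i-1}\subseteq\operatorname{dom}S$ has size at most $i-1$ and that $\Lambda_{i-1}(U_{i-1})$ contains an extension of $S$. By Lemma 16, so does $\Lambda_{i-1}(U_{i-1})^x$ for some $x\in\operatorname{dom}S$. Let $U_i=U_{i-1}\cup\{x\}$. The set $U_{i-1}$ equals either $U_i$ or $U_i\setminus\{x\}$, so $\Lambda_i(U_i)$ contains an extension of $S$. Taking $U=U_k$ finishes the proof. ∎

From now on we fix
$$k=\lceil2d\ln(9L/d)\rceil.$$
Then $\theta^k\le e^{-k/(2d)}\le d/(9L)$. Also $k\le8L$, because $\ln z\le z/e$. Combining Theorem 17 with (2) gives
$$|\Lambda_{B_j(K)}(U)|\le(200k)^{2d}\,r_j^{\,d}. \tag{3}$$

### 4.5 Proper Compression Algorithm

In this section we complete the scheme for finite classes. By (3), the compressor still needs to send a scale $j$ and about $d\log r_j$ further bits. Neither is bounded in terms of $d$ and $L$. The compressor therefore uses the first scale that succeeds. Failure at the preceding scale means that the sample has many distinct columns, and a choice among them can carry the missing information.

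**Definition 18.** For $|K|\le d$ and $i\ge0$, a *$(K,i)$-block* is a maximal set of points with the same column on $B_i(K)$. For two points $u,v$, let $\iota_K(u,v)$ be the least $i$ for which they lie in different $(K,i)$-blocks, if there is one. Let
$$D=9L\cdot2^{d+1},\qquad\Delta=\lceil\log D\rceil.$$

By (F1) and (2), there are at most $r_i^D$ such blocks. The partition into blocks becomes finer as $i$ increases. Lemma 19 uses this to store the scale in two points, and Lemma 20 stores a large integer in $12d$ points. Theorem 21 assembles the scheme.

**Lemma 19.** *Let $j>\Delta$, and suppose that $Y\subseteq X$ meets more than $r_{j-1}$ of the $(K,j-1)$-blocks. Then there are $u,v\in Y$ with $1\le j-\iota_K(u,v)\le\Delta$.*

*Proof.* Let $i=j-1-\Delta\ge0$. The number of $(K,i)$-blocks is at most
$$r_i^D\le r_i^{2^\Delta}=r_{j-1}.$$
By the pigeonhole principle, there are $u,v\in Y$ in the same $(K,i)$-block and in different $(K,j-1)$-blocks. Since the partitions are nested, $i<\iota_K(u,v)\le j-1$. ∎

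**Lemma 20.** *For each $K$ and $i$, there is a map $\psi_{K,i}$ from the $12d$-element subsets of $X$ to $\{0,\dots,r_i^{2d}-1\}$ with the following property. If $Y\subseteq X$ meets at least $r_i$ of the $(K,i)$-blocks, then $\psi_{K,i}$ takes every value on the $12d$-element subsets of $Y$.*

*Proof.* Let $r=r_i$ and $t=12d$. Give each set of $t$ blocks an independent uniform value in $\{0,\dots,r^{2d}-1\}$. A set of $t$ points in distinct blocks receives the value of its set of blocks. All other sets of $t$ points receive 0.

Since $r\ge144L^2\ge t^2$, we have $\binom rt\ge(r/t)^t\ge r^{6d}$. The probability that a fixed family of $r$ blocks misses a fixed value is thus at most
$$(1-r^{-2d})^{r^{6d}}\le\exp(-r^{4d}).$$
There are at most $r^{Dr}$ such families and $r^{2d}$ values. Moreover, $D=36L\cdot2^{d-1}\le r^d$. Therefore
$$\ln\big(r^{Dr}r^{2d}\big)=(Dr+2d)\ln r\le2r^{d+1}\ln r<r^{d+2}<r^{4d}.$$
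By the union bound, some assignment has no family that misses a value. ∎

Fix an order on $X$ and an order on $H$. Positions in a list refer to the order on $H$ and start at 0.

> **Algorithm 2: Compressing a nonempty realizable sample $S$**
>
> 1. Find the least $j$ for which there is $K\subseteq\operatorname{dom}S$ with $|K|\le d$ and $B_j(K)[S]\ne\emptyset$. Fix such a $K$.
> 2. Choose $U\subseteq\operatorname{dom}S$ with $|U|\le k$, and a position $p$ in $\Lambda_{B_j(K)}(U)$ that holds an extension of $S$.
> 3. Write $p=a\,r_j^{\,d}+q$ with $0\le q<r_j^{\,d}$. Send $K$, $U$ and $a$.
> 4. If $j=0$, send $j$ and $q$, and stop.
> 5. Choose $K'\subseteq\operatorname{dom}S$ with $|K'|\le d$ such that $\operatorname{dom}S$ meets more than $r_{j-1}$ of the $(K',j-1)$-blocks.
> 6. Choose $Z\subseteq\operatorname{dom}S$ with $|Z|=12d$ and $\psi_{K',j-1}(Z)=q$. Send $K'$ and $Z$.
> 7. If $j\le\Delta$, send $j$. Otherwise choose $u,v\in\operatorname{dom}S$ as in Lemma 19 for $K'$, and send $\{u,v\}$ and the offset $j-\iota_{K'}(u,v)$.

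> **Algorithm 3: Reconstructing a hypothesis**
>
> 1. Read $j$, or compute it by adding the offset to $\iota_{K'}(u,v)$.
> 2. If $j=0$, read $q$. Otherwise let $q=\psi_{K',j-1}(Z)$.
> 3. Output the hypothesis at position $a\,r_j^{\,d}+q$ of $\Lambda_{B_j(K)}(U)$.
>
> If any step is undefined, output a fixed member of $H$.

**Theorem 21.** *Let $X$ be finite, $\operatorname{VC}(H)\le d$ and $\operatorname{Ldim}(H)\le L$, where $1\le d\le L$. Then $H$ has a proper scheme with at most*
$$\lceil2d\ln(9L/d)\rceil+14d+2$$
*points and $O(d\log2L)$ bits. The implied constant is absolute.*

*Proof.* Every output of Algorithm 3 belongs to $H$. Any message serves the empty sample, so let $S$ be nonempty and realizable. We first check that Algorithm 2 can be carried out.

Once $r_j\ge|S|$, the second alternative of Theorem 15 is impossible. So step 1 finds a scale. Step 2 is possible by Theorem 17, and (3) gives $0\le a<(200k)^{2d}$.

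If $j\ge1$, apply Theorem 15 at scale $j-1$. The minimality of $j$ rules out its first alternative, so the set $K'$ in step 5 exists. Since $q<r_j^{\,d}=r_{j-1}^{2d}$, Lemma 20 provides $Z$. When $j>\Delta$, Lemma 19 provides $u$ and $v$.

Algorithm 3 recovers $j$, then $q$, and then $p$. It therefore outputs the hypothesis chosen in step 2, which extends $S$.

The points sent form the union of at most five sets, namely $K$, $U$, $K'$, $Z$ and $\{u,v\}$. This union has size at most $k+14d+2$. The bit string has fixed-length fields for the following items:

- five membership bits for each point of the union, taken in the order of $X$;
- the integer $a$, using $\lceil2d\log(200k)\rceil$ bits;
- the integer $q$ in the case $j=0$, using $\lceil d\log r_0\rceil$ bits;
- one bit saying whether $j\le\Delta$, and either $j$ or the offset, using $\lceil\log(\Delta+1)\rceil$ bits.

We have $k=O(d\log2L)$, $k\le8L$, $r_0=O(L^2)$ and $\Delta=O(d+\log L)$. The total is $O(d\log2L)$ bits. ∎

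### 4.6 Generalization to Infinite Classes

In this section $X$ is arbitrary. Let $\overline H$ be the closure of $H$ in the product topology on $\{0,1\}^X$. It consists of the functions whose finite restrictions are all realizable by $H$.

Compactness gives a scheme with outputs in $\overline H$. Lemma 22 lets us return to $H$ using one more sample point.

**Lemma 22.** *If $\operatorname{Ldim}(H)<\infty$, then for every $f\in\overline H$ there is a sequence $g_1,g_2,\ldots$ in $H$ such that, for each $x\in X$, we have $g_n(x)=f(x)$ for all sufficiently large $n$.*

*Proof.* Let $A_0=\emptyset$. Given $g_1,\dots,g_{n-1}$, choose a finite set $A_n\supseteq A_{n-1}$ that contains a representative point for each vector
$$(f(x),g_1(x),\dots,g_{n-1}(x)),\qquad x\in X.$$
Then choose $g_n\in H$ agreeing with $f$ on $A_n$.

Suppose that some point $x$ has $g_n(x)\ne f(x)$ for all $n$ in an infinite set $I$. For $n\in I$, let $x_n\in A_n$ be the representative of $x$ at step $n$. For $i,n\in I$ we have
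$$g_i(x_n)=\begin{cases}g_i(x)=1-f(x)&\text{if }i<n,\\ f(x_n)=f(x)&\text{if }i\ge n.\end{cases}$$
The second case holds because $x_n\in A_i$. Thus the functions $g_i$ act as infinitely many thresholds on the points $x_n$. Binary search over these points gives shattered trees of every depth, which is a contradiction. ∎

**Theorem 23.** *Every class $H\subseteq\{0,1\}^X$ with VC dimension $d\ge1$ and Littlestone dimension $L<\infty$ has a proper scheme with $O(d\log(2L/d))$ points and $O(d\log2L)$ bits.*

*Proof.* Let $k_0$ and $b_0$ be the bounds on points and bits in Theorem 21. They depend only on $d$ and $L$.

Consider all maps $\rho$ from messages with at most $k_0$ points and $b_0$ bits to $\overline H$. By Tychonoff's theorem, they form a compact space. For a realizable sample $S$, let $E_S$ be the set of maps for which some message $(Y,w)$ with $Y\subseteq\operatorname{dom}S$ is sent to an extension of $S$. There are finitely many such messages, so $E_S$ is closed.

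Given finitely many realizable samples, restrict $H$ to a finite nonempty set containing their domains and apply Theorem 21. Extend each output to a member of $H$, and assign a fixed member of $H$ to all remaining messages. The resulting map lies in all of the corresponding sets $E_S$. By compactness, one map $\overline\rho$ lies in every $E_S$.

For each $f\in\overline H$, fix a sequence $(g_n^f)$ from Lemma 22. Let $n_f(x)$ be the least $n$ such that $g_i^f(x)=f(x)$ for all $i\ge n$.

To compress a nonempty realizable sample $S$, choose a message $(Y,w)$ with $Y\subseteq\operatorname{dom}S$ such that $f=\overline\rho(Y,w)$ extends $S$. Choose $z\in\operatorname{dom}S$ that maximizes $n_f(z)$. Send $Y\cup\{z\}$, the string $w$, and two bits per point marking membership in $Y$ and in $\{z\}$, relative to a fixed linear order on $X$.

The reconstructor computes $f$ and outputs $g^f_{n_f(z)}$, which belongs to $H$. By the choice of $z$, this hypothesis agrees with $f$ on all of $\operatorname{dom}S$. Messages not of this form are sent to a fixed member of $H$. The scheme uses $k_0+1$ points and $b_0+2(k_0+1)$ bits. ∎

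**Corollary 24.** *Let $H$ be as in Theorem 23.*

1. *Every nonempty realizable sample can be properly compressed to a sequence of $O(d\log(2L/d))$ of its labeled examples, with repetitions allowed and no extra bits. This length is $O(L)$.*
2. *For every finite labeled data set, realizable or not, an exact empirical risk minimizer in $H$ can be reconstructed from $O(d\log(2L/d))$ of its points and $O(d\log2L)$ bits.*
3. *If every proper scheme for $H$ has size at least $s$, then $\log2L=\Omega(s/d)$.*

*Proof.* For the first claim, choose an integer $m=O(d\log(2L/d))$ that is at least $2d\log(2L/d)$ and at least the number of points in Theorem 23. Then
$$m\log m\ge2d\log(2L/d)\log(2d)\ge2d\log2L,$$
where we used $yz\ge y+z-1$ for $y,z\ge1$.

If $|S|<m$, send all of $S$. The reconstructor sees fewer than $m$ distinct examples and returns any member of $H$ consistent with them.

Otherwise, begin the sequence with $m$ distinct examples of $S$ that include the points chosen by Theorem 23. Repetitions of these examples can serve as digits in base $m$. So $O(m)$ further entries specify both the chosen subset and the $O(d\log2L)$ bits. The length is $O(L)$ because $d\log(2L/d)\le2L$.

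For the second claim, choose an empirical risk minimizer and compress the examples that it labels correctly. The reconstructed hypothesis is correct on all of them, so it makes no more mistakes.

The third claim restates the size bound in Theorem 23. ∎

## 5 Discussion

The singletons on a large finite domain show why recording online mistakes does not give a proper scheme. On a sample of negative examples, the standard optimal algorithm predicts zero everywhere and makes no mistakes. The zero function is not a singleton, and the reconstructor has learned nothing about which singleton is safe. In our construction, the zero function belongs to $H_M$ whenever $M<|X|$, and Lemma 13 replaces it with a list of singletons. A sample can eliminate the whole list only by containing many distinguishable points. Those points then carry the information needed to use a longer list.

The two dimensions play separate roles. The VC dimension bounds the degree of the monomials in Lemma 4, so it determines how many points select a list. It also determines how quickly a list can be shortened. The Littlestone dimension bounds the depth of the expansion in Lemma 9, and so it appears in the exponent of the list length. Since $O(d)$ points halve this exponent, the final dependence on $L$ is logarithmic. The dual VC dimension, which can be exponential in $d$, affects the size of the scheme only through logarithms.

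The assumptions of Theorem 23 pass to subclasses. For example, take any family of linear subspaces of an $n$-dimensional vector space. Predicting with the span of the positive examples makes at most $n$ mistakes. Every such family therefore has a proper scheme of size $O(n\log2n)$, even when it contains none of those spans.

As a second example, consider the closed neighborhoods in a graph of degeneracy $t\ge1$. Bourneuf et al. (2026) give a scheme of size $t+\lceil\log(t+1)\rceil+1$ for this class without requiring properness. Order the vertices so that each has at most $t$ earlier neighbors. Any $t+1$ positive examples include one that is the center of the target or has the center as an earlier neighbor. This leaves at most $(t+1)^2$ candidates. Memorizing positive examples until that point and then halving shows that $L\le t+1+2\log(t+1)$. Theorem 23 thus gives a proper scheme with $O(t)$ points and total size $O(t\log2t)$.

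## 6 Conclusion and Future Work

We have shown that every class of VC dimension $d\ge1$ and finite Littlestone dimension $L$ has a proper sample compression scheme of size $O(d\log2L)$. Measured by the Littlestone dimension, the worst-case size of proper compression is therefore linear up to a logarithmic factor. Measured by the VC dimension, it is known to be exponential.

Several questions remain. We have not shown that the factor $\log2L$ is necessary. It cannot be replaced by a polynomial in $d$ for all VC classes, but a more slowly growing function of $L$ might suffice. We also do not know whether total size $O(L)$ is possible when the message is an unordered set and every extra bit is counted. Finally, our construction is existential. It gives no bound on running time, and for infinite classes it gives no measurability guarantee. Finding efficient proper schemes of comparable size for natural classes is a direction for further work.
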